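\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\ts}{\widetilde{s}}
\newcommand{\ta}{\widetilde{a}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\head}[1]{\vskip 2mm\noindent\textbf{#1}:}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmagain}{Theorem 1}
\newtheorem*{propagain}{Proposition 2}

\title{Trust Accounting: A Short Proof that\\ Content Prompting Reaches Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system (RS) can steer a content provider toward unmet demand by promising it an audience, provided that the provider trusts the promise. Prasad, Mladenov and Boutilier (2023) designed a \emph{prompting policy} that alternates between earning and spending trust. Their main theorem says that, with probability $1-\delta$, it reaches the target equilibrium in $O(m^3\rho^2/\delta^2)$ rounds. Here $m$ is the number of visits the provider needs to learn the target's value, and $\rho$ is the trust threshold divided by the learning rate. We give a shorter, elementary proof. Our contributions are: (i) an argument that replaces their concentration inequality, two couplings and random-walk hitting-time estimate with one variance bound and a telescoping sum; (ii) a bound of $5m+2\rho$ on the expected number of rounds, tight up to a factor of five; and (iii) a refinement that makes the dependence on $1/\delta$ logarithmic.
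\end{abstract}

\section{Introduction}

Content providers learn what users want mostly from the response to their own content. A provider may therefore settle on a topic that serves both itself and its audience poorly. A recommender system (RS) sees much more of the demand and can suggest a better topic, backing the suggestion with a promised audience. Such a promise carries weight only if earlier ones were accurate.

\citet{pmb}, henceforth PMB, formalize this interaction and propose a two-phase policy. The RS makes accurate promises until the provider's trust passes a threshold. It then prompts the provider to try the target content, and repairs trust whenever needed. Their main result (their Theorem~2) is that, even with random matchings and gradual learning, this policy reaches a stable state at the target in polynomial time.

In this work, we derive that result from two observations. Each trust-building round gains at least half a step of trust \emph{on average}. The total of these gains is bounded \emph{on every run}, since trust-building stops at the threshold and each prompt to the target costs at most one step. Hence there cannot be many trust-building rounds.

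We discuss earlier work in Sec.~\ref{sec:related} and set out the model in Sec.~\ref{sec:model}. Sec.~\ref{sec:policy} gives the policy and the theorem, and compares the latter with PMB's statement. Appendix~\ref{app:main} contains the complete proof.

\section{Related Work}
\label{sec:related}

The effect of RS policies on providers, and through them on users, is studied by \citet{mladenov} and surveyed by \citet{bmt}. Trust appears as a state variable in the bandit model of \citet{cai} and the persuasion model of \citet{arcaklioglu}, under update rules different from the one considered here.

The closest work is PMB's own proof, which is the only one we know of. It uses a Chernoff--Hoeffding bound to show that trust rises by half a step with probability at least $3/4$. It couples trust to a walk with steps $+1$ and $-2$, and couples that walk to a symmetric random walk. It then applies a hitting-time tail estimate from \citet{levin} and a union bound over the executions of the trust-building phase. PMB's one-round estimate already exhibits an upward drift, but the passage to a symmetric walk discards it. By contrast, we use the drift and need none of these tools. The model, the policy and the closing comparison of the provider's beliefs at two points are theirs.

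Bounding a stopping time by total progress over expected progress per step is a classical idea. It underlies the identity of \citet{wald} and the additive drift theorem \citep{hajek,heyao}; see \citet{lengler} for its history and an elementary proof. Our tail refinement uses the familiar convexity bound of \citet{hoeffding}. We prove what we need directly.

\section{Problem Formulation}
\label{sec:model}

We work in PMB's single-provider setting. One provider $k$ may move, the locations of the others are fixed, and we drop the subscript $k$.

\head{Users, Audience and Utility} There are $n$ users $q\in\calQ$ and finitely many content points $j\in\calJ$, with affinities $\sigma(q,j)\in[0,1]$. The RS uses a fixed stochastic matching $\mu$. In each round, independently across users and rounds, $q$ is matched to $k$ with probability $\mu(q,k)$; let $M_q$ indicate this event. If $k$ offers $j$, its \emph{audience} and expected utility are
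\[
A_j=\sum_{q\in\calQ}M_q\,\sigma(q,j),\qquad u_j=s_j\,\E A_j,
\]
where $s_j\in[0,1]$ is its \emph{skill}. User welfare under $\mu$ is $u_j$ plus a term that does not depend on $j$, so the optimal \emph{target} $j^*$ maximizes $u_j$. We use only that $u_{j^*}\ge u_{j_0}$, where $j_0$ is $k$'s initial location.

\head{Beliefs and Stability} The provider holds skill and audience beliefs $\ts_j,\ta_j$. It offers a \emph{best response}, that is, a point of greatest \emph{score} $b_j=\ts_j\ta_j$. Ties favor a prompted point, and otherwise never cause $k$ to try a new point. A state, consisting of all locations and beliefs, is \emph{rationalizable} if every provider is at a best response. The matching is \emph{(non-myopically) stable} w.r.t.\ a state if, without prompts, every provider's location remains a best response forever.

Learning is \emph{non-generalizing}: beliefs at $j$ are determined by their initial values and the outcomes observed at $j$. Its speed is given by a \emph{sample complexity} $T(\varepsilon,\delta)\ge1$. For each $j$, with probability at least $1-\delta$, we have $|b_j-u_j|\le\varepsilon$ at all times after $j$ has been offered $T(\varepsilon,\delta)$ times.

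\head{Prompts and Trust} A \emph{prompt} $(j,C)$ promises audience $C$ at $j$. A provider with \emph{trust} $\lambda\in[0,1]$ evaluates it by tentatively replacing $\ta_j$ with $(1-\lambda)\ta_j+\lambda C$, for that decision only. Once $j$ has been offered, the \emph{error} of the promise and the resulting \emph{gain} are
\[
D=|C-A_j|/n,\qquad g=(1-D)\sgn(1-D-\lambda).
\]
Trust then becomes $\lambda+\eta g$, clipped to $[0,1]$, where $\eta\in(0,1]$ is a learning rate.\footnote{PMB's displayed update interchanges the $\min$ and $\max$ that do the clipping. Independence and the normalization $\sigma\le1$ are implicit in their use of the Chernoff--Hoeffding bound.} Note that $g\ge-1$ always, and $g\le1$ whenever $C\in[0,n]$.

\section{Single-Provider Prompting Policies}
\label{sec:policy}

\subsection{The Two-Phase Policy}

Fix a threshold $\Lambda\in(0,1)$, an accuracy $\varepsilon>0$ and a failure probability $\delta\in(0,1)$. Put
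\[
m=T(\varepsilon,\delta/2),\qquad \rho=\Lambda/\eta.
\]
PMB's policy repeats the following two phases $m$ times.
\begin{enumerate}
\item \emph{Phase 1:} As long as $\lambda<\Lambda$, play a round with the prompt $(j,\E A_j)$, where $j$ is $k$'s current best response.
\item \emph{Phase 2:} Play one round with the prompt $(j^*,\phi)$, where, at the current beliefs,
\[
\phi=\ta_{j^*}+\frac{B-b_{j^*}}{\Lambda\,\ts_{j^*}},\qquad B=\max_{j}b_j.
\]
\end{enumerate}
This $\phi$ is PMB's promise, rearranged so that it also covers the case $b_{j^*}=B$. Like theirs, it presupposes $\ts_{j^*}>0$. Let $\zeta$ be the total number of rounds.

We keep two conventions that PMB state inside their proof. First, a Phase~1 prompt only confirms $k$'s own choice, so $k$ offers the point it names. (Appendix~\ref{app:convention} shows that this cannot be dropped.) Second, $k$ has already learned the value of its initial location, so $|b_{j_0}-u_{j_0}|\le\varepsilon$ throughout. If it has not, PMB prepend a waiting period. We cover this case by allowing the second convention to fail with probability $\delta/4$, for which $T(\varepsilon,\delta/4)$ preliminary unprompted rounds suffice.

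\subsection{Reaching Equilibrium}

\begin{theorem}\label{thm:main}
Suppose that $n\ge4/(1-\Lambda)^2$, that the initial state is rationalizable and $\mu$ is stable w.r.t.\ it, and that $\varepsilon<\frac12\min_{j\ne j'}|u_j-u_{j'}|$. Then $\E\zeta\le5m+2\rho$, and with probability at least $1-\delta$: (1) the resulting state has $k$ at $j^*$ and is rationalizable, and $\mu$ is stable w.r.t.\ it; and (2) $\zeta\le4(5m+2\rho)/\delta$.
\end{theorem}

PMB assume slightly more, namely $n\ge6\log2/(1-\Lambda)^2$, and obtain (1) with $\zeta=O(m^3\rho^2/\delta^2)$.\footnote{Their statement writes $T(\varepsilon,\delta)$ in the bound, where their policy and proof have $m=T(\varepsilon,\delta/2)$.} For $\rho\ge1$ our bound is at most $28m\rho/\delta$, so it implies theirs. A provider with no initial trust needs at least $\rho$ rounds of Phase~1 and $m$ of Phase~2, so the bound on $\E\zeta$ is tight up to a factor of five.

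Two refinements follow from the same estimates. Neither is used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:refine}
The bound in Theorem~\ref{thm:main}(2) may be replaced by (a) $13m+6\rho+6\log_2(4/\delta)$, or, when $\rho<1$, by (b) $2m+32m\rho/\delta$.
\end{proposition}

Part (b) concerns the degenerate case of a threshold smaller than one step of trust. It gives $\zeta=O(m+m^3\rho^2/\delta^2)$. This is again PMB's bound, apart from the $m$ rounds that the policy always takes.

\section{Concluding Remarks}

The cost of trust in this model is additive: $O(\Lambda/\eta)$ expected rounds to earn it, and $O(1)$ to repair it after each prompt to the target. Independence across users enters our proof only through the bound $\Var A_j\le n/4$. The results therefore also hold when the matches within a round are pairwise non-positively correlated. It would be interesting to find a similar accounting for joint prompting, where several providers' promises draw on the same users.

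\appendix
\section{Omitted Proofs and Details from Section~\ref{sec:policy}}

\subsection{Reaching Equilibrium}
\label{app:main}

\begin{thmagain}
Suppose that $n\ge4/(1-\Lambda)^2$, that the initial state is rationalizable and $\mu$ is stable w.r.t.\ it, and that $\varepsilon<\frac12\min_{j\ne j'}|u_j-u_{j'}|$. Then $\E\zeta\le5m+2\rho$, and with probability at least $1-\delta$: (1) the resulting state has $k$ at $j^*$ and is rationalizable, and $\mu$ is stable w.r.t.\ it; and (2) $\zeta\le4(5m+2\rho)/\delta$.
\end{thmagain}

\begin{proof}
Let $N\le\infty$ be the total number of Phase~1 rounds, so that $\zeta=m+N$. Let $g_i$ be the gain in the $i$th of them, with $g_i=0$ for $i>N$, and let $G_r=g_1+\dots+g_r$.

\emph{Each Phase~1 round gains at least $1/2$ on average.} In such a round,
\[
g\ge1-\frac{2D}{1-\Lambda}.
\]
Indeed, if $D\le1-\Lambda$ then $1-D\ge\Lambda>\lambda$ and $g=1-D$; otherwise the right side is below $-1$. The promise is the mean of $A_j$, so, conditionally on the past,
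\[
\E D\le\frac{\sqrt{\Var A_j}}{n}\le\frac1{2\sqrt n}\le\frac{1-\Lambda}4,
\qquad\text{and hence}\qquad \E g\ge\frac12. \tag{A}
\]

\emph{The total gain is bounded.} Take any round of an execution of Phase~1 that began with trust $\lambda_0$. Trust has stayed below $\Lambda$ so far in this execution, so clipping can only have raised it. The execution's earlier gains therefore sum to at most $(\Lambda-\lambda_0)/\eta$, and the present round adds at most $1$. The initial execution has $\lambda_0\ge0$. Each of the at most $m-1$ others has $\lambda_0\ge\Lambda-\eta$, because it follows a Phase~2 round that began with trust at least $\Lambda$. Thus, on every run and for every $r$,
\[
G_r\le(\rho+1)+2(m-1)\le\rho+2m. \tag{B}
\]

\emph{Termination.} Whether a round is the $i$th round of Phase~1 is determined before its matching is drawn. So (A) and (B) give
\[
\frac12\sum_{i=1}^r\Pr(N\ge i)\le\E G_r\le\rho+2m.
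\]
Letting $r\to\infty$ yields $\E N\le2\rho+4m$, and so $\E\zeta\le5m+2\rho$. By Markov's inequality, (2) fails with probability at most $\delta/4$.

\emph{Equilibrium.} In Phase~2 we have $\lambda\ge\Lambda$, so the prompted score of $j^*$ is
\[
b_{j^*}+\frac{\lambda}{\Lambda}\,(B-b_{j^*})\ge B.
\]
Hence $k$ offers $j^*$ in all $m$ of these rounds. Beliefs at $j_0$ evolve, from one visit to the next, as they would without prompts. By stability, $b_{j_0}$ therefore never falls below the initial score of any other point. It follows by induction that no point $j\notin\{j_0,j^*\}$ is ever offered, before or after termination, and that $b_j\le b_{j_0}$ at all times. If $j^*=j_0$, then $k$ thus stays at $j^*$ forever. Otherwise, except with probability $\delta/2+\delta/4$, both $b_{j^*}$ and $b_{j_0}$ are $\varepsilon$-accurate from termination onward, and at all those times
\[
b_{j^*}\ge u_{j^*}-\varepsilon>u_{j_0}+\varepsilon\ge b_{j_0}\ge b_j
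\qquad(j\ne j^*).
\]
So $j^*$ is $k$'s best response in the resulting state and remains so without prompts. The other providers' audiences under $\mu$ do not depend on $k$'s location, so their locations remain best responses by the initial stability. This proves (1). The three failure probabilities sum to $\delta$.
\end{proof}

\subsection{Refinements of the Bound}

\begin{propagain}
The bound in Theorem~\ref{thm:main}(2) may be replaced by (a) $13m+6\rho+6\log_2(4/\delta)$, or, when $\rho<1$, by (b) $2m+32m\rho/\delta$.
\end{propagain}

\begin{proof}
It suffices to show that each bound fails with probability at most $\delta/4$.

(a) By convexity, $2^{-g}\le(5-3g)/4$ on $[-1,1]$. By (A), the conditional mean of $2^{-g}$ in a Phase~1 round is then at most $7/8\le2^{-1/6}$. Induction on $r$ gives $\E[\mathbf 1_{N\ge r}\,2^{-G_r}]\le2^{-r/6}$, and (B) gives $\Pr(N\ge r)\le2^{\rho+2m-r/6}$. Take $r$ to be the least integer exceeding $6(\rho+2m+\log_2(4/\delta))$.

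(b) Consider a Phase~1 round, and let $Y=A_j/n\in[0,1]$ have mean $p$. If $0<p<1$, convexity gives
\[
\frac1{1-D}=\frac1{1-|Y-p|}\le\frac{1-Y}{1-p}+\frac Yp.
\]
The right side has mean $2$, so $\Pr(1-D\le\rho)\le2\rho$. This also holds if $p\in\{0,1\}$, since then $D=0$. When $1-D>\rho\ge\Lambda$, the gain exceeds $\rho$ and the execution ends. So an execution outlasts its first round with probability at most $2\rho$. If it does, the gains in its remaining rounds have partial sums at most $\rho+1$, as in (B). By the termination argument, the expected number of those rounds is at most $2(\rho+1)\le4$. Summing over at most $m$ executions gives $\E\max\{\zeta-2m,0\}\le8m\rho$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{The Phase 1 Convention}
\label{app:convention}

PMB attribute the acceptance of Phase~1 prompts to stability and to the fact that these prompts repeat $k$'s best response. We state it as a convention because, if $k$ could reconsider its choice after hearing the promise, stability would not imply acceptance.

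For example, take a deterministic matching, $n=100$, $\eta=1/2$ and initial trust $\lambda=\Lambda=3/4$. There are two points $j_0,j^*$, each with skill $1$, and their audiences are $27$ and $30$. Beliefs at $j_0$ are exact. The beliefs $(\ts_{j^*},\ta_{j^*})$ are $(0.45,0)$ before the first visit and $(0.5,60)$ ever after. Scores are exact after one visit, so $m=2$ is admissible, and the hypotheses of the theorem hold with $\varepsilon=1$. The first Phase~2 promise is $80$, after which trust falls to $1/2$. The Phase~1 prompt $(j^*,30)$ would now lower the score of $j^*$ to $22.5<27$, so a provider free to reconsider would decline it. The model gives no way to earn trust from a declined prompt, and the policy would never terminate.

\end{document}
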